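\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{\hfill $\Box$}
\newcommand{\Exact}{\textsc{cAutomaton}}
\newcommand{\AtMost}{\textsc{cAutomatonAtMost}}
\newcommand{\AtLeast}{\textsc{cAutomatonAtLeast}}
\newcommand{\DFA}{\mathcal{A}}
\newcommand{\Switch}{\mathcal{SWITCH}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\Terms}{\mathcal{P}}
\DeclareMathOperator{\cl}{cl}

\title{Monotone Lower Bounds for \\ Regular Counting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  A regular counting constraint restricts the final counter value of
  an automaton, with states $Q$ and alphabet $\Sigma$, that reads $n$
  variables.  Beldiceanu, Flener, Pearson, and Van Hentenryck
  propagate the \emph{atmost} and \emph{atleast} versions in
  $O(n|Q||\Sigma|)$ time and ask whether $O(n|\Sigma|)$ is possible.
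  We prove unconditional worst-case lower bounds, for
  $3\le|\Sigma|\le|Q|$ and counter increments in $\{0,1\}$, in a model
  of monotone networks that contains their propagators as well as
  decompositions.  Domain consistency requires size
  $\Omega(n|Q||\Sigma|)$ when $|Q|\le n|\Sigma|$, so their propagator
  is optimal in this model and range.  For monotone straight-line
  programs and for clauses under unit propagation, with $|Q|$ at most
  polynomial in $n$, testing feasibility already requires size
  $n^{1-\varepsilon}|Q||\Sigma|$ for \emph{atmost} and \emph{atleast}
  counting, and $n^{2-\varepsilon}|Q||\Sigma|$ for \emph{exact}
  counting.  The latter nearly matches the full unrolling of states
  and counter values.  The feasibility bounds come from a general
  theorem on the monotone complexity of intersecting codes.
\end{abstract}

\section{Introduction}

Many rules in rostering and sequencing limit how often a pattern may
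occur, and automata are a standard way of handing such rules to a
constraint solver~\cite{BCP,Pesant}.  Beldiceanu, Flener, Pearson, and
Van Hentenryck~\cite{BFPV} study automata with one increasing counter.
By storing an extremal counter value for each position and state, they
enforce domain consistency on \emph{atmost} and \emph{atleast} regular
counting in $O(n|Q||\Sigma|)$ time, where $n$ is the number of
variables, $Q$ the set of states, and $\Sigma$ the alphabet.  For
\emph{exact} regular counting, they give an incomplete propagator and
prove that feasibility is NP-hard.

Two improvements suggest themselves.  The first is to remove the
factor $|Q|$, which is the first open question of~\cite{BFPV}.  The
second is to make the exact propagator complete when all increments
are $0$ or $1$, as they are when one counts the positions where a
pattern ends.  The NP-hardness proof needs large increments and does
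not apply to this case.  Unrolling the counter solves it at cost
$O(n^2|Q||\Sigma|)$, and one may hope that a few more bounds per
state, or a better decomposition, would avoid the additional
factor~$n$.

Our main contribution is to show that monotone reasoning achieves
neither improvement.  We consider \emph{monotone networks}, whose
registers hold totally ordered values and are computed by arbitrary
monotone rules.  A network is \emph{elementary} if its rules have at
most two arguments and its cycles carry only Boolean values.  One run
of any propagator of~\cite{BFPV} is an elementary network, and so is
unit propagation on a set of clauses.  For $3\le|\Sigma|\le|Q|$, we
construct automata with increments in $\{0,1\}$ that give the
following bounds.
\begin{itemize}
\item Let $|Q|$ be at most polynomial in $n$, and fix $\varepsilon>0$.
  For large $n$, an elementary network that tests the feasibility of
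  exact counting needs size $n^{2-\varepsilon}|Q||\Sigma|$.  For
  atmost and atleast counting, it needs size
  $n^{1-\varepsilon}|Q||\Sigma|$ (Theorem~\ref{thm:feasibility}).
\item Let $|Q|\le n|\Sigma|$.  Any monotone network that enforces
  domain consistency on atmost or atleast counting needs size
  $\Omega(n|Q||\Sigma|)$ (Theorem~\ref{thm:filtering}).
\end{itemize}
Even an on/off switch, which has two states, needs elementary networks
of size $n^{2-o(1)}$ for exact counting (Theorem~\ref{thm:switch}).
The bounds rest on no complexity assumption and allow unlimited
preprocessing of the automaton.  They are bounds on monotone networks,
not on arbitrary algorithms.

Section~\ref{sec:background} introduces the constraints and the
networks.  Section~\ref{sec:bounds} proves a lower bound for
intersecting codes, applies it to feasibility, and then turns to
domain consistency.  Section~\ref{sec:conclusion} discusses the scope
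of the results and earlier work.

\section{Background}
\label{sec:background}

\subsection{Regular Counting Constraints}

Following~\cite{BFPV}, a \emph{counter-DFA} (cDFA) $\DFA$ has a start
state and a total transition function
$Q\times\Sigma\to Q\times\mathbb{N}$, which gives the next state and
the increment of a counter that starts at $0$.  All states are
accepting.  For a sequence $X=[x_1,\dots,x_n]$ of variables, the
constraints $\AtMost(N,X,\DFA)$, $\AtLeast(N,X,\DFA)$, and
$\Exact(N,X,\DFA)$ say that the counter after reading $X$ is,
respectively, at most, at least, and exactly~$N$.  We take $N$ to be a
constant, so our lower bounds also apply when it is a variable.

A cDFA is \emph{unit} if all its increments are $0$ or $1$.  For a
unit cDFA, replacing each increment $c$ by $1-c$, and $N$ by $n-N$,
exchanges atmost and atleast counting.  Hence it suffices to treat one
of the two.  We write $[a,b]$ for an interval of integers, and
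logarithms are binary.

\subsection{Monotone Networks}

Let $\Lambda$ be a finite set of \emph{literals}.  A \emph{monotone
  network} has a Boolean \emph{input register} for each $e\in\Lambda$.
On input $S\subseteq\Lambda$, this register has value $e(S)=1$ if
$e\in S$, and $0$ otherwise.  Every other register $g$ has a finite,
totally ordered set of values and a \emph{rule}
\[
  g=f_g(h_1,\dots,h_p),
\]
where the $h_i$ are registers and $f_g$ is any function that is
non-decreasing in each argument.  The pairs $(h_i,g)$ are the
\emph{wires}, and they may form cycles.  The \emph{size} of the
network is its number of registers plus its number of wires.  The
network is \emph{elementary} if $p\le2$ in every rule and every
register on a directed cycle is Boolean.

We denote by $g(S)$ the value of $g$ in the greatest solution to the
rules on input $S$.  This is the fixpoint reached by starting from the
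largest values and narrowing them, as a solver does.  The
Knaster--Tarski theorem gives two facts:
\begin{description}
\item[(F1)] If $S\subseteq S'$, then $g(S)\le g(S')$ for all $g$.
\item[(F2)] If values $y_g$ satisfy $y_e\le e(S)$ at all inputs and
  $y_g\le f_g(y_{h_1},\dots,y_{h_p})$ at all other registers, then
  $y_g\le g(S)$ for all $g$.
\end{description}

For a constraint on $X$, the literals are the pairs
$(i,\ell)\in[1,n]\times\Sigma$, and $S$ lists the values in the
non-empty domains of the variables.  A network \emph{tests
  feasibility} if a designated Boolean register is $1$ exactly when
there is a solution.  It \emph{enforces domain consistency} if it has,
for each literal, a Boolean register that is $1$ exactly when the
literal occurs in a solution.  The network may depend in any way on
$\DFA$, $n$, and $N$.  Fixing some inputs to constants does not
increase its size.

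\begin{example}\label{ex:upper}
  The atmost propagator of~\cite{BFPV} computes the least counter
  increase from the start to each pair of a position and a state, and
  from each such pair to the end.  Give each of these numbers a
  register, ordered so that smaller numbers are higher and $+\infty$
  is lowest.  The propagator adds numbers, takes minima, replaces a
  number by $+\infty$ if a literal is absent, and compares sums
  with~$N$.  All these operations are monotone, so it is an acyclic
  elementary network of size $O(n|Q||\Sigma|)$.  The same holds for
  one run of the incomplete exact propagator.

  For a unit cDFA, one can instead use a Boolean register for each
  position, state, and counter value, saying whether this triple is
  reachable.  This elementary network tests the feasibility of exact
  counting and has size $O(n^2|Q||\Sigma|)$.  \QED
\end{example}

\begin{example}\label{ex:decomposition}
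  Consider a decomposition into clauses~\cite{BKNW}, where removing a
  domain value sets a proposition to false.  For each propositional
  literal $p$, let a Boolean register say that $p$ has not been made
  false.  Its rule requires that the input does not make $p$ false,
  and that every clause containing $\neg p$ has another literal that
  has not been made false.  Unit propagation finds no conflict exactly
  when, in the greatest solution, every clause has a literal whose
  register is~$1$.  By sharing the disjunctions over the prefixes and
  suffixes of each clause, we get an elementary network whose size is
  linear in the number of inputs and the total length of the clauses.

  A decomposition into constraints of bounded arity, with monotone
  bounds propagation on auxiliary integer variables, also gives a
  network of linear size.  Each bound is a register, however large the
  domain.  Such a network need not be elementary.  \QED
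\end{example}

\section{The Lower Bounds}
\label{sec:bounds}

\subsection{Intersecting Codes}

A \emph{code} of length $K$ is a subgroup $C$ of $(\Z^d)^K$.  Its
elements have $K$ \emph{coordinates}, each in $\Z^d$.  It is
\emph{intersecting} if any two of its non-zero elements are both
non-zero in some coordinate.

Let $T$ be a finite subset of a coset of $C$.  We identify a tuple
$t\in T$ with the set $\{(j,t_j)\mid j\in[1,K]\}$ of literals, and we
let $\Lambda$ be the union of these sets.  A network \emph{detects}
$T$ if it has a Boolean register $o$ such that $o(S)=1$ exactly when
$S$ contains a tuple of $T$.  Trying all tuples takes size $O(K|T|)$.
For intersecting codes, we show that little can be saved.

\begin{theorem}\label{thm:code}
  For every $K\ge2$ there is a constant $c$ with the following
  property.  Let $T$ be a finite subset of a coset of an intersecting
  code of length $K$, with $|T|\ge2$.  Suppose that no literal belongs
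  to more than $|T|\cdot2^{-c\sqrt{\log|T|}}$ tuples.  Then every
  elementary network that detects $T$ has size at least
  $|T|\cdot2^{-c\sqrt{\log|T|}}$.
\end{theorem}

The proof follows the approximation method~\cite{Razborov,AB,Pudlak}
and needs two lemmas.  After a translation, we may assume that
$T\subseteq C$.  We use the following concepts:
\begin{itemize}
\item A set $J\subseteq[1,K]$ is \emph{small} if some non-zero element
  of $C$ vanishes on $J$.  Subsets of small sets are small, the empty
  set is small, and $[1,K]$ is not.  If $J$ is not small, then a tuple
  of $T$ is determined by its restriction to $J$.
\item A \emph{term} is the restriction of a tuple of $T$ to a small
  set.  The set $\Terms$ of terms is closed under taking subsets, and
  $|\Terms|\le2^K|T|$.
\item An \emph{$L$-sunflower}, with $L\ge2$, consists of $L$ distinct
  terms on the same set of coordinates, any two of which have the same
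  intersection, called the \emph{core}.  Removing the core from these
  terms leaves the \emph{petals}.
\end{itemize}

We first construct a random input that never contains a tuple, but
almost surely contains a petal of any given large sunflower.

\begin{lemma}\label{lem:random}
  Let $r\ge1$ be an integer, $\gamma=K^{-K}/2$, and
  $L=\lceil2^{r+K+1}\gamma^{-Kr-1}\rceil$.  There is a random set
  $R\subseteq\Lambda$ that contains no tuple of $T$ and such that, for
  each fixed $L$-sunflower, the probability that $R$ contains none of
  its petals is at most $2^{-r^2}$.
\end{lemma}

\begin{proof}
  We start with a weaker random set.  Let $\Torus=\mathbb{R}/\Z$.
  Draw $\theta$ uniformly from the compact group
  \[
    C^\perp=\Bigl\{\theta\in(\Torus^d)^K \Bigm|
      \sum_j\langle\theta_j,x_j\rangle=0\text{ for all }x\in C\Bigr\}.
  \]
  Independently, draw $\xi\in\Torus^K$ uniformly subject to
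  $\sum_j\xi_j=0$.  Let $G$ consist of the literals $(j,v)$ for which
  $\langle\theta_j,v\rangle+\xi_j$ lies in the open arc $(0,1/K)$.
  For the $K$ literals of a tuple, these quantities add up to $0$ in
  $\Torus$, so they cannot all lie in the arc.  Hence $G$ contains no
  tuple.

  Let $J$ be small.  Some non-zero element of $C$ vanishes on $J$ and
  $C$ is intersecting, so no non-zero $x\in(\Z^d)^K$ that vanishes
  outside $J$ belongs to $C$.  Characters separate the points of the
  group $(\Z^d)^K/C$, so each such $x$ defines a non-trivial character
  of $C^\perp$, which has mean zero.  Thus all non-trivial Fourier
  coefficients of the distribution of $(\theta_j)_{j\in J}$ vanish,
  and this distribution is uniform.  As $J\ne[1,K]$, the $\theta_j$
  and $\xi_j$ with $j\in J$ are all independent and uniform.

  The petals of a sunflower lie on a common small set $J$, and any two
  of them differ in every coordinate of $J$.  For $j\in J$ and
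  $v\ne v'$, the pair
  $(\langle\theta_j,v\rangle+\xi_j,\ \langle\theta_j,v'\rangle+\xi_j)$
  is uniform on $\Torus^2$.  So the events that the individual petals
  are contained in $G$ are pairwise independent, and each has
  probability $\pi=K^{-|J|}\ge2\gamma$.  By Chebyshev's inequality,
  for any $p$ given petals,
  \begin{equation}\label{eq:chebyshev}
    \Pr[G\text{ contains fewer than }\gamma p\text{ of them}]
    \le\frac{4}{\pi p}\le\frac{2}{\gamma p}.
  \end{equation}

  We now amplify.  Take independent copies $G_1,\dots,G_{Kr}$ of $G$,
  and let $R$ consist of the literals that are missing from fewer than
  $r$ copies.  Each copy misses one of the $K$ literals of a given
  tuple, so one of these literals is missed at least $r$ times.  Hence
  $R$ contains no tuple.

  Fix an $L$-sunflower.  Start with all its petals and examine the
  copies in order.  If $G_i$ contains at least a fraction $\gamma$ of
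  the current petals, then keep only those that it contains.
  Otherwise, keep all current petals and call round $i$ \emph{bad}.
  There are always at least $\gamma^{Kr}L$ current petals.  So
  by~\eqref{eq:chebyshev}, whatever happened earlier, a round is bad
  with probability at most $2/(\gamma^{Kr+1}L)\le2^{-r-K}$.  The
  probability of $r$ or more bad rounds is therefore at most
  $\binom{Kr}{r}2^{-r(r+K)}\le2^{-r^2}$.  If there are fewer, then a
  petal that remains at the end is contained in $R$.  \QED
\end{proof}

Fix $r$, $L$, and $R$ as in Lemma~\ref{lem:random}, and let
$M=2^KK!\,L^K$.  An \emph{approximator} is a function $\varphi$ from
$\Terms$ to a finite totally ordered set that is non-decreasing under
inclusion.  We extend it to all $S\subseteq\Lambda$ by
\[
  \varphi(S)=\max\{\varphi(\tau)\mid\tau\in\Terms,\ \tau\subseteq S\}.
\]
A term is \emph{essential} for $\varphi$ if all its proper subsets
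have smaller values.  The maximum above is always attained at an
essential term.  We call $\varphi$ \emph{closed} if the value of the
core of every $L$-sunflower is at least the least value of its $L$
terms.  The pointwise minimum of closed approximators is closed, and
so is every constant.  Hence there is a least closed approximator
$\cl(\varphi)\ge\varphi$, and the operator $\cl$ is monotone.

\begin{lemma}\label{lem:closed}
  \begin{enumerate}
  \item A closed approximator has at most $M$ essential terms.
  \item Every approximator $\varphi$ satisfies
    $\Pr[\cl(\varphi)(R)\ne\varphi(R)]\le|\Terms|\cdot2^{-r^2}$.
  \item A strictly decreasing sequence of closed Boolean approximators
    has at most $(M+1)^K$ steps.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For the first claim, we use the sunflower lemma~\cite{ER}: among
  more than $j!\,(L-1)^j$ sets of size $j$, there are $L$ whose
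  pairwise intersections coincide.  There are at most $2^K$ sets of
  coordinates, so more than $M$ essential terms would include an
  $L$-sunflower.  Its term of least value would have a value at most
  that of the core, and so would not be essential.

  For the second claim, compute $\cl(\varphi)$ by treating the
  possible values $y$ in decreasing order.  As long as some
  $L$-sunflower has all its terms of value at least $y$ and its core
  of value below $y$, raise every term that contains the core to at
  least $y$.  Every such step is forced.  Steps for smaller values do
  not change the set of terms of value at least $y$.  Hence the result
  is $\cl(\varphi)$, and each term serves as the core at most once.  A
  step does not change the value at $R$ if $R$ contains a petal of the
  sunflower used.  Indeed, either $R$ does not contain the core, or it
  contains a whole term of the sunflower and has value at least $y$
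  already.  The claim follows from Lemma~\ref{lem:random} and a union
  bound over the steps.

  For the third claim, let the potential of a Boolean approximator be
  the sum of $(M+1)^{K-|\tau|}$ over its minimal terms $\tau$ of
  value~$1$.  A strict decrease turns some of these terms to~$0$; let
  $i\le K-1$ be the least size of such a term.  Each new minimal term
  properly contains one that was turned to $0$, and there are at most
  $M$ new ones by the first claim.  So the potential drops by at least
  $(M+1)^{K-i}-M(M+1)^{K-i-1}\ge1$.  It is non-negative, and it equals
  $(M+1)^K$ for the constant $1$, which is the greatest Boolean
  approximator.  \QED
\end{proof}

\begin{proof}[of Theorem~\ref{thm:code}]
  Let an elementary network with $z$ registers detect $T$.  We may
  assume that $z\le|T|$.  Take
  $r=\lceil\sqrt{2\log|T|+K+1}\,\rceil$, so that
  \begin{equation}\label{eq:union}
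    z\cdot|\Terms|\cdot2^{-r^2}\le1/2 .
  \end{equation}
  Since $\log M=O(r)$ for fixed $K$, we can choose $c$, depending only
  on $K$, such that $2(M+1)^{K+2}\le2^{c\sqrt{\log|T|}}$.  We write
  all rules as $g=f_g(h,k)$; rules with fewer arguments are treated in
  the same way.

  \emph{Approximating the network.}  We maintain a closed approximator
  $\varphi_g$ for each register $g$.  For an input $e$, let
  $\varphi_e(\tau)=1$ exactly when $e\in\tau$.  This is closed,
  because a literal in all terms of a sunflower is in its core.  Every
  other $\varphi_g$ starts as the constant equal to the largest value
  of $g$.  To \emph{update} $g$ is to replace $\varphi_g$ by
  $\cl(\psi_g)$, where
  \[
    \psi_g(\tau)=f_g(\varphi_h(\tau),\varphi_k(\tau))
    \qquad\text{for }\tau\in\Terms.
  \]
  By monotonicity and induction, we always have
  $\varphi_g\ge\cl(\psi_g)$, so approximators only decrease.  Process
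  the strongly connected components of the network in topological
  order.  In each, perform updates that change an approximator, for as
  long as there are any.  A register on no cycle is updated at most
  once.  A register on a cycle is Boolean, so it is updated at most
  $(M+1)^K$ times by Lemma~\ref{lem:closed}.  In the end,
  $\varphi_g=\cl(\psi_g)$ for all non-input registers.

  \emph{Few tuples are lost.}  During this process, we discard tuples
  so that every remaining tuple $t$ satisfies
  \begin{equation}\label{eq:invariant}
    g(t)\le\varphi_g(t)\qquad\text{for all registers }g.
  \end{equation}
  Initially, this can only fail at an input $e\in t$ such that $\{e\}$
  is not a term.  Then $e$ determines $t$, so we discard at most one
  tuple per input.

  When updating $g$, we discard each tuple that contains an essential
  term $\tau$ of $\varphi_h$ and an essential term $\tau'$ of
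  $\varphi_k$ whose union is not a term.  Such a union determines the
  tuple, so at most $M^2$ tuples are discarded.  For a remaining tuple
  $t$, choose essential terms $\tau,\tau'\subseteq t$ that attain
  $\varphi_h(t)$ and $\varphi_k(t)$.  Their union is a term, and
  \[
    g(t)=f_g(h(t),k(t))
    \le f_g(\varphi_h(\tau),\varphi_k(\tau'))
    \le\psi_g(\tau\cup\tau')\le\cl(\psi_g)(t).
  \]
  So~\eqref{eq:invariant} is preserved.  At most $z(M+1)^{K+2}$ tuples
  are discarded in total.

  \emph{Few tuples remain.}  Consider the final approximators, which
  do not depend on $R$.  By Lemma~\ref{lem:closed}
  and~\eqref{eq:union}, some outcome of $R$ has
  $\varphi_g(R)=\psi_g(R)$ for all non-input registers $g$.  For this
  outcome, $\varphi_g(R)\le f_g(\varphi_h(R),\varphi_k(R))$, and
  $\varphi_e(R)\le e(R)$ at the inputs.  Fact~(F2) gives
  $\varphi_o(R)\le o(R)=0$, so $\varphi_o(\emptyset)=0$.  On the other
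  hand, each remaining tuple has $\varphi_o(t)=1$
  by~\eqref{eq:invariant}, so it contains a non-empty essential term
  of $\varphi_o$.  By the hypothesis on literals, there are at most
  $M|T|\cdot2^{-c\sqrt{\log|T|}}\le|T|/2$ such tuples.

  Hence $z(M+1)^{K+2}\ge|T|/2$, and the choice of $c$ gives the bound.
  \QED
\end{proof}

\subsection{Feasibility Tests}

Our first application is to the cDFA $\Switch$, which measures for how
long a machine runs.  It has states $0$ and $1$ and starts in $0$.
The symbol \emph{on} leads to state~$1$, the symbol \emph{off} leads
to state~$0$, and the symbol \emph{keep} leaves the state unchanged.
The increment of a transition equals its target state.

\begin{theorem}\label{thm:switch}
  For every large $n$ there is an $N$ such that every elementary
  network that tests the feasibility of $\Exact(N,X,\Switch)$ on $n$
  variables has size at least $n^2/2^{O(\sqrt{\log n})}$.
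\end{theorem}

\begin{proof}
  Let $h=\lfloor(n-3)/9\rfloor$ and $N=7h$.  Let $T$ be the set of
  triples in $[1,3h]^3$ with sum $7h$.  It lies in a coset of the code
  $\{x\in\Z^3\mid x_1+x_2+x_3=0\}$, which is intersecting because each
  non-zero element has at least two non-zero coordinates.  Any two
  numbers in $[2h+1,3h]$ extend to a triple of $T$, so
  $h^2\le|T|\le9h^2$.  Each literal is in at most $3h$ triples.

  Choose three zones of $3h$ consecutive variables, separated from one
  another, and fix all other variables to \emph{off}.  Number the
  positions of each zone backwards, from $3h$ to $1$.  Given
  $S\subseteq\Lambda$, allow \emph{keep} throughout the zones, and
  also allow \emph{on} at position $v$ of zone $j$ if $(j,v)\in S$.  A
  zone contributes to the counter the number of the position of its
  first \emph{on}, or $0$ if it has none.  As $N>6h$, all three zones
  must contribute.  So the constraint is feasible exactly when $S$
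  contains a triple of $T$, and Theorem~\ref{thm:code} applies.  \QED
\end{proof}

To gain the factor $|Q||\Sigma|$, we let the automaton check a second
sum, on symbols, while it carries a polynomial from one part of the
sequence to another.  The code remains intersecting, so an elementary
network saves almost nothing by treating these tasks separately.

\begin{theorem}\label{thm:feasibility}
  Fix $\varepsilon>0$ and $\kappa\ge1$.  Let $n$ be sufficiently
  large, and let $3\le\sigma\le q\le n^\kappa$.  For each of the
  constraints below, there are a unit cDFA $\DFA$ with $q$ states and
  $\sigma$ symbols, and a value $N$, such that every elementary
  network that tests its feasibility on $n$ variables has size at
  least
  \begin{enumerate}
  \item $n^{2-\varepsilon}q\sigma$, for $\Exact(N,X,\DFA)$;
  \item $n^{1-\varepsilon}q\sigma$, for $\AtMost(N,X,\DFA)$ and
    $\AtLeast(N,X,\DFA)$.
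  \end{enumerate}
\end{theorem}

\begin{proof}
  Unused states and symbols can always be added.  Assume
  $\varepsilon\le1$ and let $m=\lceil n^{\varepsilon/11}\rceil$.  If
  $q<m^3$, then the first claim follows from Theorem~\ref{thm:switch},
  and the second holds because there are $n\sigma$ inputs.  So assume
  $q\ge m^3$.  Let
  \[
    A=\min\{\lfloor(\sigma-1)/2\rfloor,\ \lfloor q/m^3\rfloor\},
  \]
  and let $s$ be the largest integer with $Am^{s+2}\le q$.  Then
  $1\le s\le11\kappa/\varepsilon$.  Also, $A\ge\sigma/(4m^3)$ and
  $Am^s>q/m^3$, so
  \begin{equation}\label{eq:parameters}
    A^2m^s\ge q\sigma/(4m^6).
  \end{equation}

  \emph{The layout.}  The symbols are $0,\dots,2A$, and we call $0$
  \emph{blank}.  Let $\mathcal{Z}$ be the set of the $m^s$ polynomials
  of degree less than $s$ with coefficients in $[0,m-1]$.  Let
  $k=2s-1$ and $\mu=smk^{s-1}$, so that $0\le P(j)<\mu$ for
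  $P\in\mathcal{Z}$ and $j\in[1,k]$.  For a non-blank symbol $a$, the
  word $E(a,P)$ consists of $k$ segments of length $\mu$.  Segment $j$
  has $a$ at offset $P(j)$ and is blank elsewhere.  This word
  determines $a$ and~$P$.

  A \emph{block} consists of a \emph{left field} of length $k\mu$, a
  \emph{middle field} of length $1$, a \emph{right field} of length
  $k\mu$, and two \emph{idle} positions.  Its length $B=2k\mu+3$ is
  $O(m)$, so $10B\le m^2$ for large $n$.  The sequence $X$ consists of
  $n\bmod B$ positions that the automaton skips, followed by blocks
  $1,\dots,H$, where $H=\lfloor n/B\rfloor$.  Let
  $h=\lfloor H/4\rfloor$.  For large $n$, we have
  $h\ge n/m^2\ge\sqrt n$.

  \emph{The automaton for exact counting.}  The automaton keeps track
  of its offset in the current block and works in three stages.  In
  each stage it examines one kind of field, skips such fields while
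  they are entirely blank, and ignores all other positions.
  \begin{enumerate}
  \item The first non-blank left field must be $E(a,P)$ for some
    $a\in[1,A]$ and $P\in\mathcal{Z}$.  The automaton stores $(a,P)$.
  \item The next non-blank middle field must be some $b\in[1,A]$.  The
    automaton replaces $(a,P)$ by $(a+b,P)$.
  \item The next non-blank right field must be $E(a+b,P)$.  At the end
    of this field, the automaton becomes \emph{done} for good.
  \end{enumerate}
  If a requirement fails, then it becomes \emph{dead} for good.  The
  counter is incremented upon becoming done, and at every idle
  position read in the second stage or while done.  If the automaton
  never becomes done, then its final counter is even.  If it does, and
  the three fields lie in blocks $u\le v\le w$, then its final counter
  is $2(v-u)+2(H-w+1)+1$.  With $N=2(H+1-2h)+1$, a word is thus a
  solution exactly when the automaton becomes done and $v=u+w-2h$.

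  We count the states for a given offset.  The first stage needs at
  most $Am^s+1$, for the prefixes of the words $E(a,P)$ and of the
  blank field.  The second needs $Am^s$.  The third needs at most
  $4Am^s$, for the stored pair and a flag saying whether the current
  field has been blank so far.  With done, dead, and the initial
  skipping, there are at most $10BAm^s\le q$ states in all.

  \emph{The code.}  Let $T$ consist of the tuples of length $K=2k+1$
  with the following coordinates in $\Z^3$:
  \begin{equation}\label{eq:tuple}
    \bigl(u,a,P(j)\bigr)_{j\in[1,k]},\qquad
    (v,b,0),\qquad
    \bigl(w,a+b,P(j)\bigr)_{j\in[1,k]},
  \end{equation}
  where $u\in[1,h]$, $w\in[3h+1,4h]$, $v=u+w-2h$, $a,b\in[1,A]$, and
  $P\in\mathcal{Z}$.  Note that $u<v<w$.  A literal of $T$ specifies a
  block, a position within it, and a non-blank symbol, and distinct
  literals specify distinct pairs of a variable and a value.  Given
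  $S\subseteq\Lambda$, let each domain consist of the blank and the
  values specified by $S$.  A tuple contained in $S$ gives a solution,
  with blanks at all other positions.  Conversely, the three fields
  that make the automaton done in a solution spell out a tuple of $T$
  contained in $S$.  So a feasibility test detects $T$.

  Let $C$ consist of all tuples~\eqref{eq:tuple} where $u,w,a,b$ are
  arbitrary integers, $v=u+w$, and $P$ is any integer polynomial of
  degree less than $s$.  Then $T$ lies in a coset of the code $C$.  We
  show that $C$ is intersecting.  Take a non-zero element, and call
  $(u,a)$, $(v,b)$, and $(w,a+b)$ the \emph{headers} of its three
  groups of coordinates.  If two headers vanish, then so does the
  third.  So either two headers are non-zero, or all vanish and
  $P\ne0$.  In the latter case, $P$ is non-zero at $s$ or more of the
  $2s-1$ points.  In both cases, there are two groups in each of which
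  the element is non-zero on a strict majority of the coordinates.
  Any two non-zero elements have such a group in common, and hence a
  coordinate where both are non-zero.

  By~\eqref{eq:parameters}, we have
  $|T|=h^2A^2m^s\ge n^2q\sigma/(4m^{10})$.  Each literal fixes one of
  $u,v,w$, so it belongs to at most $|T|/h\le|T|/\sqrt n$ tuples.
  Since $K$ is bounded in terms of $\varepsilon$ and $\kappa$, and
  $|T|$ is polynomial in $n$, Theorem~\ref{thm:code} applies.  It
  gives size at least
  \[
    n^{2-10\varepsilon/11}\,q\sigma\,/\,2^{O(\sqrt{\log n})}
    \ \ge\ n^{2-\varepsilon}q\sigma .
  \]

  \emph{Atleast counting.}  Change the automaton so that it becomes
  dead upon examining a blank field in the second or third stage, and
  so that its only increment is the one upon becoming done.  Take
  $N=1$.  A feasibility test now detects the set $T'$ of
  tuples~\eqref{eq:tuple} with $u=v=w\in[1,H]$ and with $a,b,P$ as in
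  $T$.  In the definition of $C$, replace $v=u+w$ by $u=v=w$.  It is
  still true that the third header vanishes when two do, so this code
  is intersecting too.  We have $|T'|=HA^2m^s\ge nq\sigma/(4m^8)$, and
  each literal belongs to at most $|T'|/H$ tuples.
  Theorem~\ref{thm:code} gives the second claim.  \QED
\end{proof}

By Example~\ref{ex:upper}, both bounds are within a factor
$O(n^\varepsilon)$ of optimal.  By Example~\ref{ex:decomposition}, they
apply to every decomposition into clauses on which unit propagation
detects infeasibility.

\subsection{Domain Consistency Filtering}

The second claim of Theorem~\ref{thm:feasibility} says little when the
automaton is much smaller than the sequence.  For domain consistency
we can cover this case, lose only a constant factor, and allow all
monotone networks.  We use a different argument, which exploits the
presence of many outputs.

\begin{lemma}\label{lem:wires}
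  Let $U,V,W$ be disjoint finite sets, and let
  $T\subseteq U\times V\times W$ be such that distinct triples share
  at most one element.  Suppose a monotone network with literals
  $U\cup V$ has, for each $w\in W$, a Boolean register $o_w$ such that
  $o_w(S)=1$ exactly when $\{u,v\}\subseteq S$ for some
  $(u,v,w)\in T$.  Then it has at least $|T|/1400$ wires.
\end{lemma}

\begin{proof}
  For $t=(u,v,w)\in T$, let $S_t=\{u,v\}$.  For $w\in W$, obtain a
  random set $R_w$ from $U\cup V$ by tossing a fair coin for each
  triple $(u,v,w)\in T$ and removing either $u$ or $v$.  These pairs
  are disjoint.  We have $o_w(S_t)=1$ if $w\in t$, whereas
  $o_w(R_w)=0$.

  \emph{Ranks and anchors.}  For each register $g$, scan the triples
  in non-increasing order of $g(S_t)$.  Declare a triple to be a
  \emph{pivot} of $g$ if it is disjoint from all earlier pivots, and
  number the pivots $1,2,\dots$ in order.  The \emph{rank} $\rho_g(t)$
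  is the number of the first pivot that meets $t$.  The \emph{anchor}
  of $t$ at $g$ is an element that $t$ shares with this pivot.  It is
  unique unless $t$ is the pivot itself.  In that case we choose $e$
  if $g$ is an input $e\in t$, we choose $w$ if $g=o_w$ with $w\in t$,
  and otherwise we choose arbitrarily.  At an input $e$, the triples
  containing $e$ are scanned first, so they all have anchor $e$.
  Likewise, all triples containing $w$ have anchor $w$ at $o_w$.

  Fix $t=(u,v,w)$, and call $g$ \emph{active} if $g(S_t)>g(R_w)$.  We
  claim that
  \begin{equation}\label{eq:active}
    \Pr[g\text{ is active}]\le\lambda^{\rho_g(t)-1},
    \qquad\text{where }\lambda=(3/4)^{1/3}.
  \end{equation}
  Each of the first $\rho_g(t)-1$ pivots $p$ has $g(S_p)\ge g(S_t)$.
  If $g$ is active, then by~(F1) none of these sets $S_p$ is contained
  in $R_w$.  Such a pivot does not contain $w$, so the two elements of
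  $S_p$ are not governed by the same coin.  Hence $S_p\subseteq R_w$
  with probability at least $1/4$.  As pivots are disjoint, each
  shares a coin with at most two others.  So we can select at least a
  third of them such that the events $S_p\subseteq R_w$ are
  independent.  This proves~\eqref{eq:active}.

  \emph{An active path.}  For every outcome of $R_w$, there is a path
  of active registers from an input to $o_w$.  To see this, let $Y$ be
  the set of registers with a path of active registers to $o_w$, so
  that $o_w\in Y$.  Suppose $Y$ contains no input.  Put $y_g=g(S_t)$
  for $g\in Y$, and $y_g=g(R_w)$ otherwise.  Then $y_g\ge g(R_w)$ for
  all $g$, so the inequalities of~(F2) for the input $R_w$ hold
  outside $Y$.  Each argument $h$ of a register in $Y$ is in $Y$ or
  inactive, so $y_h\ge h(S_t)$, and the inequalities hold in $Y$ as
  well.  Thus (F2) gives $o_w(R_w)=1$, a contradiction.

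  \emph{Counting.}  An active input is $u$ or $v$, so the anchor of
  $t$ changes along this path.  Hence some wire has two active ends at
  which $t$ has different anchors.  By~\eqref{eq:active} and a union
  bound,
  \[
    1\le\sum_{(h,g)}\lambda^{\max\{\rho_h(t),\rho_g(t)\}-1},
  \]
  where the sum is over the wires at whose ends $t$ has different
  anchors.  Now add these inequalities over all $t$.  A given wire and
  pair of ranks occur for at most $3\cdot2$ triples: the two anchors
  come from two given pivots, lie in different sets among $U,V,W$, and
  determine $t$.  So each wire contributes at most
  \[
    6\sum_{i,j\ge1}\lambda^{\max\{i,j\}-1}
    =\frac{6(1+\lambda)}{(1-\lambda)^2}<1400
  \]
  to a total of at least $|T|$.  \QED
\end{proof}

\begin{theorem}\label{thm:filtering}
  For all $n\ge9$ and $3\le\sigma\le q$, there is a unit cDFA $\DFA$
  with $q$ states and $\sigma$ symbols such that every monotone
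  network that enforces domain consistency on $\AtMost(0,X,\DFA)$ with
  $n$ variables has size
  $\Omega(n\sigma\cdot\min\{q,n\sigma\})$.  The implied constant is
  absolute.
\end{theorem}

\begin{proof}
  If $q<15$, then counting the inputs suffices.  Otherwise, let
  \[
    h=\lfloor n/9\rfloor,\quad
    A=\min\{\lfloor(\sigma-1)/2\rfloor,\lfloor q/15\rfloor\},\quad
    D=\min\{h,\lfloor q/(15A)\rfloor\}.
  \]
  The symbols are $0,\dots,2A$, where $0$ is blank.  Divide the first
  $9h$ variables into $3h$ blocks, each with a left, a middle, and a
  right position.  Fix any other variables to blank.

  The automaton waits for the first non-blank left position, say with
  symbol $a$ in block $i$.  It then counts blocks up to the next
  non-blank middle position, say with symbol $b$ in block $i+d$.  If
  $a,b\le A$ and $d<D$, then it stores $a+b$, counts $d$ blocks down,
  and \emph{permits} the symbol $a+b$ at the right position of block
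  $i+2d$.  It never permits anything else.  The counter is incremented
  exactly on the non-blank symbols at right positions that are not
  permitted.  For each of the three offsets, the automaton needs $AD$
  states to count up, at most $2AD$ to count down, one to wait, and
  one for having finished.  This makes at most $15AD\le q$ states.

  Let $T$ consist of the triples of left, middle, and right literals
  \[
    \bigl((i,a),\ (i+d,b),\ (i+2d,a+b)\bigr),
  \]
  with $i\in[1,h]$, $d\in[0,D-1]$, and $a,b\in[1,A]$, where a literal
  is written as a block and a symbol.  Let $U,V,W$ be the three sets
  of literals that occur.  Any two elements of a triple determine the
  third.  Given $S\subseteq U\cup V$, let the domains consist of the
  blank and the literals of $S\cup W$.  A literal $w\in W$ occurs in a
  solution exactly when it can be permitted, that is, when
  $\{u,v\}\subseteq S$ for some $(u,v,w)\in T$.  So
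  Lemma~\ref{lem:wires} applies.  Finally, $|T|=hA\cdot AD$, where
  $h\ge n/18$, $A\ge\sigma/30$, and $AD\ge\min\{Ah,q/30\}$.  \QED
\end{proof}

This bound is tight up to a constant factor.  The propagator
of~\cite{BFPV} has size $O(nq\sigma)$, and size $O(n^2\sigma^2)$ is
achieved by computing each output with a single rule that reads all
inputs.

\section{Conclusion}
\label{sec:conclusion}

We have bounded from below the size of monotone networks for regular
counting.  Under the stated restrictions, the worst-case cost is, or
is close to, that of the direct dynamic programs.

\subsection{Summary and Extensions}

For $3\le|\Sigma|\le|Q|\le n|\Sigma|$, the atmost and atleast
propagators of~\cite{BFPV} are optimal among monotone networks, so the
$O(n|\Sigma|)$ bound asked for there cannot be reached in this model.
For exact counting with unit increments and
$3\le|\Sigma|\le|Q|\le n^{O(1)}$, elementary networks need almost a
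further factor $n$.  In particular, one cannot make the incomplete
propagator of~\cite{BFPV} complete by adding monotone tables of similar
cost and running it for $n^{1-\varepsilon}$ rounds.

Some restrictions of this kind are necessary.  First, merging parallel
transitions before unrolling the counter gives size
$O(n^2|Q|^2+n|Q||\Sigma|)$.  So the bound for exact counting cannot
hold for alphabets much larger than $Q$.

Second, Theorems~\ref{thm:code} to~\ref{thm:feasibility} fail if
cycles may carry arbitrary values.  Number all solutions of a
constraint, and form a ring with one register per literal.  Each
register passes on the number of a candidate solution and, if its
literal is absent, advances it to the next solution that avoids the
literal.  This tests feasibility in linear size, although reaching the
fixpoint can take exponential time.

Third, monotonicity matters.  For a fixed unit cDFA, represent each
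domain by a transition matrix whose entries are polynomials, with
increments as exponents.  Multiply these matrices in a balanced tree
using the fast Fourier transform, and reset the non-zero coefficients
to $1$ after each product.  This standard technique tests the
feasibility of exact counting in $n\log^{O(1)}n$ time.  So
Theorem~\ref{thm:switch} gives an almost quadratic gap between a
dedicated algorithm and every decomposition into clauses.

\subsection{Related Work}

On the side of \emph{constraint propagation}, the upper bounds come
from dynamic programming on the unrolled
automaton~\cite{Pesant,BCP,DPR,BFPV}.  The use of monotone circuits to
bound decompositions is due to Bessiere, Katsirelos, Narodytska, and
Walsh~\cite{BKNW}.  Their translation removes cycles by making one
copy of the clauses per auxiliary variable.  This is harmless for
their super-polynomial bounds, but it would lose the exponents sought
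here, which is why we treat cycles directly.

On the side of \emph{single-output circuits}, the approximation method
with sunflowers is due to Razborov~\cite{Razborov} and was sharpened
by Alon and Boppana~\cite{AB}.  Lower bounds for real-valued gates are
due to Pudl\'ak~\cite{Pudlak} and to Haken and Cook~\cite{HC}.
Nakayama and Maruoka~\cite{NM} relate the method to circuits with
loops.  Hard functions built from the values of polynomials go back to
Andreev~\cite{Andreev}, and Cavalar et al.~\cite{CFMSY} combine
sunflowers with negative inputs drawn by linear algebra.  The set $G$
in Lemma~\ref{lem:random} adapts Erd\H{o}s's construction of sum-free
sets by a random dilation~\cite{Erdos}, and intersecting codes are a
classical notion~\cite{CL}.  What we add is the amplification of $G$
and the resulting bound for intersecting codes in general.  The
near-optimal bound of~\cite{AB} for cliques of fixed size concerns one
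such code, with a coordinate for each edge, and has a smaller loss
than ours.  For detecting $a+b=c$ in subsets of $[1,n]$, the usual
encoding of triangles gives only the exponent $3/2$.  We know of no
earlier proof of the exponent $2$, nor of the bound for exact counting
in Theorem~\ref{thm:feasibility}.

On the side of \emph{multi-output circuits}, the functions of
Lemma~\ref{lem:wires} are the semi-disjoint bilinear forms, of which
Boolean convolution is the best-known example.  For convolution,
Weiss~\cite{Weiss} proved a bound of $\Omega(n^{3/2})$, Grinchuk and
Sergeev~\cite{GS} proved $\Omega(n^2/\log^6n)$, and a note by
Paterson~\cite{Paterson} announces $n^2$ conjunctions.  We use none of
these results.  They concern acyclic circuits of conjunctions and
disjunctions, and so do not cover a propagator that computes with
integers.

Finally, for \emph{arbitrary algorithms}, Bringmann, Gr{\o}nlund,
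K\"unnemann, and Larsen~\cite{BGKL} study the hypothesis that
simulating a non-deterministic automaton needs time close to the
length of the word times the number of transitions.  They support it
by conditional lower bounds, including a reduction from cliques.
Choudhury et al.~\cite{CLSS} use a reduction from cliques to prove
unconditional monotone bounds for a variant of Orthogonal Vectors.  We
expect that this route also gives special cases of
Theorem~\ref{thm:feasibility} for large automata.

\subsection{Future Work}

Several questions remain.  Can the factor $2^{O(\sqrt{\log n})}$ be
removed from Theorem~\ref{thm:switch}?  Is the propagator
of~\cite{BFPV} also optimal when $|\Sigma|$ is much larger than $|Q|$?
Does atmost counting with unit increments have decompositions into
clauses of size close to $n|Q||\Sigma|$, or does the propagator gain a
polynomial factor from its integer registers?

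\begin{thebibliography}{99}

\bibitem{AB} Alon, N., Boppana, R.B.: The monotone circuit complexity
  of Boolean functions.  Combinatorica 7(1), 1--22 (1987)

\bibitem{Andreev} Andreev, A.E.: On a method for obtaining lower
  bounds for the complexity of individual monotone functions.  Soviet
  Mathematics Doklady 31, 530--534 (1985)

\bibitem{BCP} Beldiceanu, N., Carlsson, M., Petit, T.: Deriving
  filtering algorithms from constraint checkers.  In: CP 2004.  LNCS,
  vol.~3258, pp.~107--122.  Springer (2004)

\bibitem{BFPV} Beldiceanu, N., Flener, P., Pearson, J., Van
  Hentenryck, P.: Propagating regular counting constraints.
  arXiv:1309.7145 (2013); conference version in AAAI 2014

\bibitem{BKNW} Bessiere, C., Katsirelos, G., Narodytska, N., Walsh,
  T.: Circuit complexity and decompositions of global constraints.
  In: IJCAI 2009; arXiv:0905.3757

\bibitem{BGKL} Bringmann, K., Gr{\o}nlund, A., K\"unnemann, M.,
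  Larsen, K.G.: The NFA acceptance hypothesis: Non-combinatorial and
  dynamic lower bounds.  In: ITCS 2024

\bibitem{CFMSY} Cavalar, B., Fabris, T.B., Mukhopadhyay, P.,
  Srinivasan, S., Yehudayoff, A.: Negations are powerful even in small
  depth.  arXiv:2512.19515 (2025)

\bibitem{CLSS} Choudhury, T., Limaye, N., Sreenivasaiah, K.,
  Srinivasan, S.: New and improved concrete lower bounds for
  Orthogonal Vectors.  arXiv:2607.23799 (2026)

\bibitem{CL} Cohen, G., Lempel, A.: Linear intersecting codes.
  Discrete Mathematics 56, 35--43 (1985)

\bibitem{DPR} Demassey, S., Pesant, G., Rousseau, L.-M.: A
  cost-regular based hybrid column generation approach.  Constraints
  11(4), 315--333 (2006)

\bibitem{Erdos} Erd\H{o}s, P.: Extremal problems in number theory.
  In: Proceedings of Symposia in Pure Mathematics, vol.~8,
  pp.~181--189.  AMS (1965)

\bibitem{ER} Erd\H{o}s, P., Rado, R.: Intersection theorems for
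  systems of sets.  Journal of the London Mathematical Society 35,
  85--90 (1960)

\bibitem{GS} Grinchuk, M.I., Sergeev, I.S.: Thin circulant matrices
  and lower bounds on the complexity of some Boolean operators.
  Diskretnyi Analiz i Issledovanie Operatsii 18(5), 38--53 (2011);
  arXiv:1701.08557

\bibitem{HC} Haken, A., Cook, S.A.: An exponential lower bound for the
  size of monotone real circuits.  Journal of Computer and System
  Sciences 58(2), 326--335 (1999)

\bibitem{NM} Nakayama, K., Maruoka, A.: Loop circuits and their
  relation to Razborov's approximation model.  Information and
  Computation 119(2), 154--159 (1995)

\bibitem{Paterson} Paterson, M.: Lower bound for monotone Boolean
  convolution.  arXiv:1708.03523 (2017)

\bibitem{Pesant} Pesant, G.: A regular language membership constraint
  for finite sequences of variables.  In: CP 2004.  LNCS, vol.~3258,
  pp.~482--495.  Springer (2004)

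\bibitem{Pudlak} Pudl\'ak, P.: Lower bounds for resolution and cutting
  plane proofs and monotone computations.  Journal of Symbolic Logic
  62(3), 981--998 (1997)

\bibitem{Razborov} Razborov, A.A.: Lower bounds on the monotone
  complexity of some Boolean functions.  Soviet Mathematics Doklady
  31, 354--357 (1985)

\bibitem{Weiss} Weiss, J.: An $n^{3/2}$ lower bound on the monotone
  network complexity of the Boolean convolution.  Information and
  Control 59, 184--188 (1983)

\end{thebibliography}

\end{document}
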